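# SUPERLINEAR SPEED-UP IN CERF'S GENETIC ALGORITHM

Claude

*Autonomous unpublished manuscript*

How much sooner does Cerf's diversity-preserving genetic algorithm find the maxima of the fitness function when its population is enlarged? We answer this question for every finite landscape, with crossover, uniformly in the population size $m$ and the perturbation parameter $l$. Outside finitely many narrow windows, the mean search time is of order $l^{H(\mu)}$, where $m=l^\mu$ and $H$ is given by an explicit minimax over pedigrees. The speed-up is at first an integer power of $m$, which can be arbitrarily large. The function $H$ may jump, and at a jump, adding one percent to the population can divide the time by a power of $l$. We also find the least total work over all large population sizes; without crossover, it is governed by Hajek's constant for simulated annealing. With roulette wheel selection and an injective fitness function, the speed-up is at most linear.

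*Key words and phrases.* Freidlin–Wentzell theory, genetic algorithms, hitting times, population size.

**1. Introduction.** A stochastic search can use $m$ individuals in two ways: they may work independently, or they may cooperate. When most of the time is spent waiting for a rare event, independent individuals divide the waiting time by $m$. One would like to know whether cooperation does better.

In [4], Cerf introduced a genetic algorithm whose selection mechanism preserves the diversity of the best individuals. Its random perturbations vanish as a parameter $l$ goes to infinity. Using the theory of Freidlin and Wentzell [9] and its developments by Catoni and Trouvé (see [3, 14]), he proved that a large enough population finds all the maxima of the fitness function. He showed also that the optimal convergence exponent grows linearly with $m$. This growth, however, comes from the rising cost of *losing* the maxima. The time needed to *find* them is about $l^{H_1}$, where the critical height $H_1$ is bounded in $m$. Since $l$ goes to infinity first, any factor depending only on $m$ is invisible.

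We ask how the time needed to find the maxima depends on $m$. The answer rests on a feature of this particular algorithm: its selection looks only at the set of genotypes present, and ignores their multiplicities. This set is therefore a Markov chain, on a space which does not depend on $m$. Moreover, a single mutant is offered as many descendants as a large family would be. The population size thus helps at each step of the crossing of a valley, and these gains multiply.

A second effect appears when $m$ is so large that a genotype in the valley is selected at nearly every generation. The algorithm then remembers it, and one improbable crossing splits into two easier ones. In the exponent, a sum is replaced by a maximum, so that the critical height jumps. In the numerical example of [4], with suitable parameters, the search time is of order $l^{10}/m^3$ up to $m=l$. It then falls from $l^7$ to about $l^5$ while $m$ gains only a logarithmic factor.

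The closest earlier results are of three kinds. The large deviations analyses [4–6] treat general landscapes, but take the limit in $l$ with $m$ fixed. In population dynamics, Bovier, Coquille and Smadi [2] and Esser and Kraut [8] link the population size and the mutation rate by a power law, as we do. Their models are asexual, and the rate at which a wide valley is crossed is linear in the population size. In runtime analysis, the level-based theorem [7] gives general upper bounds, conditions for a superlinear gain in elitist algorithms are studied in [11, 12], and large gains are known for specially built functions [15]. Our estimates are two-sided, and they hold for every landscape and every admissible crossover.

The benefit of drawing fitness values rather than individuals was put forward by Hutter and Legg [13], for another algorithm, through an example and heuristic calculations. The multiplication of the gains is the principle behind splitting methods such as that of Aldous and Vazirani [1].

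As in [4], the landscape is fixed. Our constants depend on it, so the results say nothing about complexity in the size of the problem. Inside the windows where the jumps occur, we obtain only the limit of the exponent.

Sections 2–4 describe the algorithm and the relevant costs. The main results are stated in Section 5. Section 6 treats the algorithm without crossover and the example of [4]. Sections 7–9 contain the probabilistic estimates, and Section 10 concludes the main proofs. The remaining proofs are in the Appendix.

*General conventions.* We write $x^+=\max(x,0)$. The letter $C$ denotes a positive constant which may change from line to line. It depends only on the data $(E,f,\alpha,\beta,a,c)$ below, never on $m$, $l$ or $\mu$. We write $u\asymp v$ when $v/C\le u\le Cv$. The population size $m$ is always even.

**2. The algorithm.** We recall the model of [4]. Let $E$ be a finite set of *genotypes* and $f$ a positive nonconstant function on $E$, with set of global maxima $f^*$. Let $\alpha$ be an irreducible Markov kernel on $E$, and let $\beta$ be a Markov kernel on $E\times E$ such that

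$$\forall\, i,j\in E,\qquad \beta((i,i),(i,i))=1,\qquad \beta((i,j),(i,j))>0. \tag{1}$$

We fix $a,c>0$. We say that $j\ne i$ is a *mutant* of $i$ if $\alpha(i,j)>0$. A *mutation path* is a sequence in which each term is a mutant of the preceding one. For $S\subset E$ we put $\widehat f(S)=\max_S f$. For $z\in E^m$, $[z]$ is the set of the components of $z$.

The $n$th step of the algorithm has three stages:

$$Z_{n-1}\xrightarrow{\text{selection}}X_n\xrightarrow{\text{mutation}}Y_n\xrightarrow{\text{crossover}}Z_n .$$

2.1. *Selection.* Let $S=[Z_{n-1}]$. For each $\lambda\in f(S)$, the set $S^\lambda=\{i\in S: f(i)=\lambda\}$ is put in a uniform random order. We denote by $\omega$ the collection of these independent orders.

Each position $k\in\{1,\dots,m\}$ is then filled independently. A level $\lambda\in f(S)$ is drawn with probability proportional to $l^{c\lambda}$. Put $h=|S^\lambda|$ and $b=2\lfloor m/(2h+2)\rfloor$. If $k$ lies in the $r$th *block*, that is, $(r-1)b<k\le rb$ with $1\le r\le h$, it receives the $r$th element of $S^\lambda$. If $k>hb$, it receives a uniform element of $S^\lambda$.

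2.2. *Mutation.* Independently, each component $i$ becomes $j\neq i$ with probability $\alpha(i,j)l^{-a}$.

2.3. *Crossover.* The positions $2k-1$ and $2k$ form the $k$th *couple*. The couples are transformed independently by the kernel $\beta$.

**3. The chain of the genotype sets.** The law of $X_n$ given the past depends only on $[Z_{n-1}]$. Hence $S_n=[Z_n]$ is a Markov chain on the nonempty subsets of $E$, in which $m$ is a mere parameter. In particular, $m$ may vary with $n$. We study the *search time*

$$T(m,l)=\max_{S}\ \mathbb E(\tau\mid S_0=S),\qquad \tau=\min\{n\ge0: f^*\subset S_n\},$$

and the *work* $m\,T(m,l)$, which counts the individuals produced.

**4. The pedigrees and their costs.** For $\lambda\in f(E)$, the *deficit* of a genotype $i$ at level $\lambda$ is

$$d_\lambda(i)=c(\lambda-f(i)).$$

Let $\Gamma$ be the finite set of the positive values of all these deficits. Its extreme elements are denoted by $c\delta$ and $c\Delta$.

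Fix $\mu>0$, to be thought of as $\ln m/\ln l$. When the best fitness present is $\lambda$, a genotype $i$ which is present is selected about $l^{\mu-d_\lambda(i)}$ times on average.

DEFINITION 4.1. A genotype $i$ is *viable* at level $\lambda$ if $d_\lambda(i)<\mu$. The *core* of a nonempty set $S$ consists of its elements which are viable at level $\widehat f(S)$. A *base* is a nonempty set $A$ which is equal to its core and satisfies $f^*\not\subset A$.

A global maximum is viable at every level. Thus the core of $S$ is a base unless $f^*\subset S$.

DEFINITION 4.2. A *mating* is a quadruple $g=(i,j;u,v)$ such that $\beta((i',j'),(u,v))>0$ for some $i'$ equal to $i$ or to a mutant of $i$, and some $j'$ equal to $j$ or to a mutant of $j$. Its *parents* are $i,j$ and its *children* are $u,v$. Let $\nu(g)\in\{0,1,2\}$ be the least possible number of mutations. The *weight* of $g$ at level $\lambda$ and the *cost* of a set $G$ of matings are

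$$w_\lambda(g)=d_\lambda(i)+d_\lambda(j)+a\,\nu(g),\qquad V_\lambda(G)=\sum_{g\in G}\big(w_\lambda(g)-\mu\big)^+ .$$

DEFINITION 4.3. Let $A$ be a base and $\lambda=\widehat f(A)$. A *pedigree leaving $A$* is a sequence $G_1,\dots,G_r$ of sets of matings, called generations, such that:

(i) each parent in $G_s$ has fitness at most $\lambda$, and either belongs to $A$ or is a child in $G_{s-1}$ (with $G_0=\varnothing$);

(ii) some child in $G_r$ is viable at level $\lambda$ and does not belong to $A$.

Its cost is $\sum_s V_\lambda(G_s)$. We denote by $H(A,\mu)$ the least cost of a pedigree leaving $A$, and we put

$$H(\mu)=\max\{H(A,\mu): A\text{ is a base}\}.$$

Such pedigrees exist. Take a shortest mutation path $e_0,\dots,e_r$ from $A$ to the viable genotypes outside $A$, take $j\in A$ of fitness $\lambda$, and put

$$G_s=\{(e_{s-1},j;e_s,j)\},\qquad 1\le s\le r. \tag{2}$$

This shows that $H(\mu)\le \overline H:=|E|(a+c\Delta)$. If $G_s=G_{s'}$ with $s<s'$, the generations $s+1,\dots,s'$ may be deleted. It is therefore enough to consider pedigrees of length at most $R=2^{|E|^4}$.

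DEFINITION 4.4. The *bottleneck* of the landscape is

$$B=\max_{S\neq\varnothing,\ f^*\not\subset S}\ \min\big\{w_{\widehat f(S)}(g):\ g\text{ has its parents in }S\text{ and a child outside }S\big\}.$$

Taking for $S$ a single point and using (1), we see that $B\ge a$.

**5. The speed of the search.** We now state the main results. Their proofs are given in Section 10 and in the Appendix.

THEOREM 5.1 (Search time). *There exist constants $m_0,l_0,t_0,C$ with the following property. Let $m\ge m_0$, $l\ge l_0$ and $\mu=\ln m/\ln l$. Then*

$$T(m,l)\ge l^{H(\mu)}/C .$$

*Moreover,*

$$T(m,l)\le C\,l^{H(\mu)}$$

*unless $m$ lies in one of the windows $l^d<m<t_0\,l^d\ln l$, $d\in\Gamma$.*

PROPOSITION 5.2 (Shape of the critical height). *The function $H$ is left continuous, and continuous outside $\Gamma$. It consists of finitely many affine pieces with integer slopes. Furthermore $H(B)=0$ and, for $0<\mu<\mu'$,*

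$$H(\mu)\ge (B-\mu)^+,\qquad H(\mu')\le\big(H(\mu)-(\mu'-\mu)\big)^+. \tag{3}$$

Thus, at the level of exponents, the speed-up is at least linear until the search time becomes bounded. Put $H(0)=H(0+)$ and let $-\sigma$ be the slope of $H$ near $0$. By (3), $\sigma$ is a positive integer.

COROLLARY 5.3 (Speed-up and least work). *There exists $\mu_0>0$ such that, for $l$ large,*

$$T(m,l)\asymp \frac{l^{H(0)}}{m^{\sigma}}\quad\text{for } m_0\le m\le l^{\mu_0},\qquad\text{and}\qquad \min_{m\ge m_0} m\,T(m,l)\asymp l^{B}.$$

REMARK. For fixed $m$, the critical height $H_1$ of [4] is the exponent of the worst mean hitting time of the ideal attractor (see [3]). So $H_1=H(0)$ for all large $m$. We shall not use this fact.

The next result describes the windows.

THEOREM 5.4 (The windows). *Let $d\in\Gamma$. There exists a continuous function $\Psi_d$ on $[0,\infty[$, with finitely many affine pieces, such that*

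$$\frac{\ln T(m,l)}{\ln l}\to\Psi_d(t)\qquad\text{when}\quad l\to\infty,\quad m\ge \frac{l^d}2,\quad \frac{m}{l^d\ln l}\to t .$$

*We have $\Psi_d(0)=H(d)$, and $\Psi_d(t)=H(d+)$ for $t\ge t_0$.*

The proof gives a finite formula for $\Psi_d$. Suppose that $H$ jumps at $d$ and let $\varepsilon>0$. Following $\Psi_d$ along the sequence $(1+\varepsilon)^k$, $k\in\mathbb Z$, we find $t$ such that $\Psi_d((1+\varepsilon)t)<\Psi_d(t)$. At this population size, multiplying $m$ by $1+\varepsilon$ divides the search time by a power of $l$.

We next extend the convergence criterion of [4], Theorem 8.5, which descends from Hajek's [10], to growing populations.

THEOREM 5.5 (Growing populations). *Let $\mu>0$ and let $l(n)$ be a nondecreasing sequence such that $\sum l(n)^{-K}<\infty$ for some $K>0$. Let step $n$ use the parameters $l(n)$ and $m(n)=2\lfloor l(n)^\mu/2\rfloor$, where $l(1)\ge l_0$ and $m(1)\ge m_0$. Then*

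$$\forall\, S,\quad P(f^*\subset S_n\text{ for all large }n\mid S_0=S)=1\qquad\Longleftrightarrow\qquad\sum_n l(n)^{-H(\mu)}=\infty .$$

Finally, these gains are due to the selection mechanism. Replace it by the roulette wheel of [5, 6]: each position independently copies the $k$th component $z_k$ of $Z_{n-1}$ with probability proportional to $l^{cf(z_k)}$. Let $T^{\rm rw}(m,l)$ be the search time from the worst initial population.

THEOREM 5.6 (The roulette wheel). *Suppose that $H(0)=H(\{i\},0+)$ for some base $\{i\}$, as is always the case when $f$ is injective. Then, for $m\ge m_0$ and $l\ge l_0$,*

$$m\,T^{\rm rw}(m,l)\ge l^{H(0)}/C .$$

With the roulette wheel, no population size $m\ge m_0$ brings the work below the order $l^{H(0)}$. Cerf's selection brings it down to $l^B$.

**6. With and without crossover.** We say that there is *no crossover* if $\beta$ can only leave a couple unchanged or exchange its members. Define the depth

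$$D=\max_{i\in E,\ o\in f^*}\ \min_p\ \max_{e\in p}\big(f(i)-f(e)\big),$$

where $p$ runs over the mutation paths from $i$ to $\{o\}\cup\{f>f(i)\}$. When $f^*$ is a single point, $D$ is Hajek's constant [10], the greatest depth of a local maximum which is not global.

THEOREM 6.1. *Suppose that there is no crossover. Then $B=a+cD$, and $H(\mu)=(B-\mu)^+$ for $\mu>cD$. If $D>0$, then $\sigma\ge2$ and*

$$H(\mu)\ge B-\mu+(a-\mu)^+\qquad\text{for }0<\mu\le cD .$$

*In particular, if $a>cD>0$, then $H$ jumps at $cD$ by at least $a-cD$.*

The proof is in the Appendix. Without crossover, the speed-up is thus superlinear on every landscape of positive depth. A small population pays for all the deficits met in a valley. A population of the right size pays, like simulated annealing, only for the largest.

*A flat valley.* Take $E=\{0,\dots,r\}$ with $r\ge2$, nearest neighbor mutations, no crossover and $a>c=1$. Let $f(0)=2$, $f(r)=3$ and $f=1$ elsewhere. Formula (10) of the Appendix gives $H(\mu)=r(a+1-\mu)-1$ for $\mu\le1$. Hence the speed-up is $m^r$, and at $\mu=1$ the height jumps from $ra-1$ to $a$.

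*The example of* [4], *Section* 9. Take $E=\{0,1\}^4$, with single bit mutations and one-point crossover. A word with $0,1,2,3,4$ ones has fitness $1000,900,800,0,1100$, respectively. Choose $a=2$ and $c=1/100$. We show in the Appendix that

$$H(\mu)=\begin{cases}10-3\mu,&0<\mu\le1,\\ 8-3\mu,&1<\mu\le2,\\ (4-\mu)^+,&\mu\ge2.\end{cases} \tag{4}$$

The value $H(0)=10=4a+200c$ is the one found in [4]. The speed-up is cubic, and there is a jump at $\mu=1$. The least work is of order $l^4$. It is of order at least $l^{10}$ with the roulette wheel, and of order $l^{12}$ without crossover.

**7. One step of the algorithm.** In Sections 7–9 we assume that

$$m\ge m_0,\qquad l\ge l_0,\qquad m\le l^\mu\le 2m. \tag{5}$$

The factor $2$ leaves room for rounding. The constants $m_0,l_0,t_0$ will be increased finitely many times.

Throughout this section we condition on $S_{n-1}=S$ and put $\lambda=\widehat f(S)$. The $k$th couple *performs* the mating $g_k$ formed by its two components in $X_n$ and its two components in $Z_n$. The set $S_n$ is the set of the children of the $g_k$. Given $\omega$, the matings $g_k$ are independent.

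Let $q=\lfloor m/(2|E|+2)\rfloor$ and call the last $q$ couples *free*. Since $m-hb\ge m/(h+1)\ge 2q$, they lie outside the blocks of every level. We take $m_0$ and $l_0$ so large that $q\ge|E|^4$ and $l^a\ge2$.

Given $\omega$, a position receives $i\in S$ with probability at most $l^{-d_\lambda(i)}$. In a free couple, this probability is at least $|E|^{-2}l^{-d_\lambda(i)}$. Mutation and crossover turn the parents of a mating $g$ into its children with probability of order $l^{-a\nu(g)}$. Hence, for every mating $g$ with parents in $S$,

$$\begin{aligned}P(g_k=g\mid\omega)&\le C\,l^{-w_\lambda(g)}&&\text{for every couple }k,\\ P(g_k=g\mid\omega)&\ge l^{-w_\lambda(g)}/C&&\text{for every free couple }k.\end{aligned} \tag{6}$$

LEMMA 7.1 (Simultaneous matings). *Let $G$ be a set of matings with parents in $S$. Then*

$$P(\text{all the matings of }G\text{ are performed})\asymp l^{-V_\lambda(G)}.$$

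PROOF. We may suppose $G\neq\varnothing$, and we condition on $\omega$. For the upper bound, keep only the matings of weight greater than $\mu$. They must be performed by distinct couples. Summing over these couples and using (6), we get the bound $\prod Cm\,l^{-w_\lambda(g)}\le Cl^{-V_\lambda(G)}$.

For the lower bound, assign to the matings of $G$ disjoint groups of $\lfloor q/|G|\rfloor\ge m/C$ free couples. Since $1-(1-x)^N\ge\frac12\min(1,Nx)$, the group assigned to $g$ performs it with probability at least $l^{-(w_\lambda(g)-\mu)^+}/C$. The groups are independent. □

LEMMA 7.2 (Survival). *For every $i\in S$,*

$$P(i\notin S_n)\le\exp\big(-m\,l^{-d_\lambda(i)}/C\big).$$

*If $f(i)=\lambda$, we have also $P(i\notin S_n)\le l^{-\overline H-1}$.*

PROOF. Let $j\in S$ have fitness $\lambda$. By (1), $(i,j;i,j)$ is a mating of weight $d_\lambda(i)$. Applying (6) to the $q$ free couples gives the first bound.

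Suppose $f(i)=\lambda$. Given $\omega$, the block assigned to $i$ contains at least $q$ couples. By (1), each of them performs $(i,i;i,i)$, unless one of its positions draws a lower level or mutates. For $l_0$ large, this exception has probability at most

$$2|E|\,l^{-c\delta}+2l^{-a}\le l^{-\min(a,c\delta)/2}.$$

Thus $P(i\notin S_n)\le l^{-q\min(a,c\delta)/2}$, and we choose $m_0$ accordingly. □

Finally, let $V(S,S')$ be the least cost $V_\lambda(G)$ of a set $G$ of matings whose parents are in $S$ and whose set of children is exactly $S'$. It is infinite if there is no such set. Summing Lemma 7.1 over $G$, we obtain

$$P(S_n=S')\le C\,l^{-V(S,S')}. \tag{7}$$

**8. The growth of the core.** In Propositions 8.1 and 9.1, the number $\mu$ is fixed, but step $n$ may use its own parameters $m(n),l(n)$. They satisfy (5), and $l(n)$ is nondecreasing.

PROPOSITION 8.1. *Suppose that $S_n=S$ and $f^*\not\subset S$. The conditional probability that the core changes during the next $R$ steps is at least $l(n+R)^{-H(\mu)}/C$.*

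PROOF. Let $A$ be the core of $S$ and $\lambda=\widehat f(A)$. Let $G_1,\dots,G_r$, with $r\le R$, be a pedigree of least cost leaving $A$. Let $F_s$ be the event that either the core has changed by time $n+s$, or $G_1,\dots,G_s$ have been performed at the steps $n+1,\dots,n+s$, respectively.

Suppose that $F_{s-1}$ occurs. If the core has already changed, then $F_s$ occurs. Otherwise $S_{n+s-1}$ has best fitness $\lambda$ and contains $A$ and the children in $G_{s-1}$, so that Lemma 7.1 applies to $G_s$. In both cases, the conditional probability of $F_s$ is at least $l(n+R)^{-V_\lambda(G_s)}/C$. Therefore

$$P(F_r)\ge l(n+R)^{-H(A,\mu)}/C .$$

On $F_r$ the core has changed, since a set whose core is $A$ cannot contain a genotype outside $A$ which is viable at level $\lambda$. □

Call step $n$ a *loss* if the core of $S_{n-1}$ is not included in $S_n$. Define the *rank* of $S$ to be the pair formed by $\widehat f(S)$ and the cardinality of the core of $S$, with the lexicographic order. There are at most $|E|^2$ ranks. A step which changes the core and is not a loss strictly increases the rank.

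PROPOSITION 8.2. *Let $m,l$ be constant and satisfy* (5). *Suppose that $m\ge t_0\,l^d\ln l$ for every $d\in\Gamma$ with $d<\mu$. Then $T(m,l)\le Cl^{H(\mu)}$.*

PROOF. For $t_0$ large, Lemma 7.2 shows that each step is a loss with conditional probability at most $|E|\,l^{-\overline H-1}$. Let $\eta$ be the minimum of $\tau$ and the time of the $|E|^2$th change of the core. By Proposition 8.1, $\mathbb E\,\eta\le Cl^{H(\mu)}$ for every starting set.

If $\eta<\tau$, a loss has occurred by time $\eta$. Hence

$$P(\eta<\tau)\le\sum_{n\ge1}P(\eta\ge n)\,|E|\,l^{-\overline H-1}\le C/l\le 1/2$$

for $l_0$ large. Starting afresh at time $\eta$ and repeating, we obtain $\mathbb E\,\tau\le \sum_{k\ge0}2^{-k}\,Cl^{H(\mu)}$. □

**9. The escape from a base.** The pedigrees which actually occur have unbounded length, and many of their generations may cost nothing. We control them by a renewal argument and by erasing loops.

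PROPOSITION 9.1. *For every base $A$ and every $N$,*

$$P(\tau\le N\mid S_0=A)\le C\sum_{n=1}^N l(n)^{-H(A,\mu)} .$$

PROOF. Put $\lambda=\widehat f(A)$. Let $\mathscr U$ be the family of the sets containing a genotype outside $A$ which is viable at level $\lambda$. Let $\mathscr A$ be the family of the sets $S\notin\mathscr U$ with $\widehat f(S)=\lambda$, and let $\theta$ be the exit time from $\mathscr A$. Every set containing $f^*$ is in $\mathscr U$, so that $\tau\ge\theta$.

If $S_\theta\notin\mathscr U$, the best fitness has decreased at step $\theta$. By Lemma 7.2,

$$P(\theta\le N,\ S_\theta\notin\mathscr U)\le\sum_{n\le N}l(n)^{-\overline H-1}.$$

It remains to treat the case $S_\theta\in\mathscr U$. Call step $n$ *clean* if $[X_n]\subset A$. Suppose that $S_{n-1}\in\mathscr A$, and write $m,l$ for $m(n),l(n)$. Each genotype of $S_{n-1}\setminus A$ has deficit at least $\mu$. Given $\omega$, a position receives it with probability at most $l^{-\mu}\le1/m$. Conditionally on the past, we therefore have

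$$P(\text{step }n\text{ is clean})\ge(1-|E|/m)^m\ge\rho:=4^{-|E|}. \tag{8}$$

In a clean step all the parents are in $A$. The argument which gave (7) yields

$$P(\text{step }n\text{ is clean},\ S_n=S')\le C\,l^{-V(A,S')}. \tag{9}$$

Suppose that $\theta\le N$ and $S_\theta\in\mathscr U$. The first step is clean, so there is a last clean step $n_0\le\theta$. Put $U_0=S_{n_0}$. As long as $U_{s-1}\ne S_\theta$, let $n_s-1$ be the last time before $\theta$ at which the chain is at $U_{s-1}$, and put $U_s=S_{n_s}$. We obtain distinct sets $U_0,\dots,U_r$ and times $n_0<\dots<n_r=\theta$ such that:

(i) $U_0,\dots,U_{r-1}\in\mathscr A$ and $U_r\in\mathscr U$;

(ii) step $n_0$ starts in $\mathscr A$, is clean and leads to $U_0$;

(iii) step $n_s$ leads from $U_{s-1}$ to $U_s$, for $1\le s\le r$;

(iv) the other steps between $n_0$ and $n_r$ start in $\mathscr A$ and are not clean.

Fix sets satisfying (i), and fix the times. By (7), (8), (9) and the monotonicity of $l(n)$, the probability of (ii)–(iv) is at most

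$$C^{r+1}\,l(n_0)^{-W}(1-\rho)^{n_r-n_0-r},\qquad W=V(A,U_0)+\sum_{s=1}^rV(U_{s-1},U_s).$$

If $W$ is finite, the sets of matings which realize its terms form a pedigree leaving $A$, by (i). Thus $W\ge H(A,\mu)$.

The sum of $(1-\rho)^{n_r-n_0-r}$ over $n_1,\dots,n_r$ is at most $\rho^{-r}$. Since the sets $U_s$ are distinct, both $r$ and the number of possible sequences are bounded in terms of $|E|$. Summing over these sequences and over $n_0\le N$ ends the proof. □

**10. Proofs of the main results.**

PROOF OF THEOREM 5.1. Take $\mu=\ln m/\ln l$. If $m$ is in no window, the hypothesis of Proposition 8.2 holds, and we get the upper bound. For the lower bound, start from a base which realizes $H(\mu)$. By Proposition 9.1, $P(\tau\le N)\le CNl^{-H(\mu)}$. With $N=\lfloor l^{H(\mu)}/(2C)\rfloor$, this gives $\mathbb E\,\tau\ge(N+1)/2\ge l^{H(\mu)}/(4C)$. □

PROOF OF PROPOSITION 5.2. The points of $\Gamma$ cut $]0,\infty[$ into intervals, which we take open on the left and closed on the right. On each of them, the bases and the pedigrees do not depend on $\mu$. There $H$ is a maximum of minima of finitely many functions $\sum(w-\mu)^+$. This proves the statements on continuity and slopes.

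Let $S$ realize $B$ and let $A$ be its core. A pedigree leaving $A$ has a child outside $S$. In the first generation with such a child, all the parents are in $S$, so that some mating has weight at least $B$. This proves the first inequality of (3).

Let $A'$ be a base for $\mu'$ and let $A$ be its core for $\mu$. A genotype outside $A$ which is viable for $\mu$ is outside $A'$ and is viable for $\mu'$. Hence a pedigree leaving $A$ for $\mu$ leaves $A'$ for $\mu'$. The second inequality of (3) now follows from

$$\sum_g(x_g-y)^+\le\Big(\sum_g x_g^+-y\Big)^+,\qquad y\ge 0,$$

applied with $x_g=w_\lambda(g)-\mu$ and $y=\mu'-\mu$.

Finally, let $\mu=B$, let $A$ be a base and $\lambda=\widehat f(A)$. Put $A_0=A$. Let $G_s$ consist of all the matings with parents in $A_{s-1}$ and $w_\lambda\le B$, and let $A_s$ be the union of $A$ and of their children. By induction, $A_{s-1}\subset A_s$. As long as $A_{s-1}$ contains no viable genotype outside $A$, we have $\widehat f(A_{s-1})=\lambda$ and $f^*\not\subset A_{s-1}$, so the inclusion is strict by the definition of $B$. Stopping at the first such genotype, we get a pedigree of cost zero leaving $A$. Thus $H(B)=0$. □

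PROOF OF COROLLARY 5.3. Choose $\mu_0\le c\delta$ such that $H$ is affine on $]0,\mu_0]$. The first statement is then Theorem 5.1. By Theorem 5.1 and (3), $mT(m,l)\ge l^B/C$ for every $m\ge m_0$. For $l$ large, Proposition 8.2 applies with $\mu=B$ and $m=2\lfloor l^B/2\rfloor$, and gives $T(m,l)\le C$. □

PROOF OF THEOREM 5.4. In this regime $\ln m/\ln l\to d$. The costs $V$ are evaluated at $\mu=d$. We first find the exponent of the transition probability $P(S,S')$. Put $\lambda=\widehat f(S)$, and call a mating with parents in $S$ *forbidden* if it has a child outside $S'$.

*Case* 1. Some forbidden mating has weight $w<d$. By (6), $P(S,S')\le\exp(-ml^{-w}/C)$, which is smaller than any power of $l$.

*Case* 2. All the forbidden matings have weight at least $d$. Let $p_k(\omega)\le Cl^{-d}$ be the probability, given $\omega$, that the $k$th couple performs one of them.

Classify the couples according to the block, or the final segment, in which they lie for each level. The number of classes is bounded, and their proportions converge, because $b/m\to1/(h+1)$. Within a class, $P(g_k=g\mid\omega)$ depends neither on $k$ nor on $m$, and its product with $l^{w_\lambda(g)}$ has a finite limit. Consequently the limit

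$$\kappa(\omega)=\lim\frac{l^d}{m}\sum_kp_k(\omega)$$

exists, is finite and does not depend on $t$. Given $\omega$, no forbidden mating is performed with probability

$$\prod_k\big(1-p_k(\omega)\big)=l^{-t\kappa(\omega)+o(1)}.$$

Conditionally on this event, the couples remain independent, and the probabilities of the other matings are multiplied by factors between $1$ and $2$. So (6) and the proof of Lemma 7.1 still apply to these matings. Under this conditioning, $S_n=S'$ exactly when some set of matings whose set of children is $S'$ is performed. Averaging over $\omega$, we conclude that

$$P(S,S')=l^{-V(S,S')-t\min_\omega\kappa(\omega)+o(1)} .$$

Each transition thus has a cost which is either an affine function of $t$, or infinite for all $t$.

Let $\mathscr F$ be the family of the sets containing $f^*$. From every set, $\mathscr F$ can be reached by transitions of finite cost. Otherwise $T(m,l)$ would grow faster than any power of $l$, which contradicts Theorem 5.1 when $t>t_0$.

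We now use [9], Chapter 6, Lemma 3.4. Consider the oriented graphs without cycles on the state space in which no arrow leaves a point of $\mathscr F$ and at most one arrow leaves any other point. Give each graph the product of the transition probabilities along its arrows. For $S\notin\mathscr F$, the lemma states that

$$\mathbb E(\tau\mid S_0=S)=\Sigma_S/\Sigma .$$

Here $\Sigma$ is the sum over the graphs in which every point outside $\mathscr F$ has an arrow. The sum $\Sigma_S$ is over the graphs in which exactly one such point has no arrow, and no path leads from $S$ to $\mathscr F$.

The sum $\Sigma$ has a term of finite cost, and so has $\Sigma_S$, since $\Sigma_S\ge\Sigma$. Each sum is therefore $l^{-\phi(t)+o(1)}$, where $\phi$ is a minimum of finitely many affine functions. Taking the difference of the exponents, and then the maximum over $S$, we obtain $\Psi_d$.

The choice $m=2\lfloor l^d/2\rfloor$, Theorem 5.1 and the left continuity of $H$ give $\Psi_d(0)=H(d)$. For $t>t_0$, Theorem 5.1 gives $\Psi_d(t)=H(d+)$, and the case $t=t_0$ follows by continuity. □

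PROOF OF THEOREM 5.5. By Lemma 7.2, there is $\varepsilon>0$ such that step $n$ is a loss with probability at most $|E|\exp(-l(n)^\varepsilon/C)$. This is summable. Almost surely there are finitely many losses, and by considering the rank we see that the core is eventually constant.

Suppose that the series diverges. By monotonicity, so does $\sum_k l(kR)^{-H(\mu)}$. By Proposition 8.1 and the conditional Borel–Cantelli lemma, the core changes infinitely often, almost surely, on the event that $f^*\not\subset S_n$ for all large $n$. This event is therefore negligible, and the final core contains $f^*$.

Suppose that the series converges, and let the base $A$ realize $H(\mu)$. By Proposition 9.1, for $N$ large, the chain started from $A$ at time $N$ has a positive probability of never containing $f^*$. Moreover $P(S_N=A\mid S_0=A)>0$. Indeed, at each step the free couples may receive all the genotypes of $A$, after which mutation and crossover may change nothing, by (1). □

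## APPENDIX

PROOF OF THEOREM 5.6. For $\mu\le c\delta$, the function $f$ is constant on every base, so the bases are single points when $f$ is injective. Note that $H(\{i\},0+)$ is the least total weight of a pedigree leaving $\{i\}$ for such $\mu$.

Put $\lambda=f(i)$ and start from $Z_0=(i,\dots,i)$. Let $\theta$ be the first time at which either

(a) $Z_n$ contains fewer than $m/2$ copies of $i$, or

(b) $Z_n$ contains a genotype $u\ne i$ with $f(u)\ge\lambda$.

Then $\tau\ge\theta$. At any step $n\le\theta$, a position copies a given component $z_k$ of $Z_{n-1}$ with probability at most $(2/m)\,l^{-d_\lambda(z_k)}$. Hence a couple fails to perform $(i,i;i,i)$ with probability at most $\varepsilon=2l^{-c\delta}+2l^{-a}$. Event (a) requires more than $m/4$ failures. For $m_0,l_0$ large,

$$P(\theta=n,\ \text{(a) holds})\le2^{m/2}\varepsilon^{m/4}\le l^{-H(0)} .$$

Suppose that $\theta=n$ and (b) holds. Mark a couple of step $n$ which gave birth to $u$. For each parent other than $i$ of a marked couple, record a *link* to the component of the previous population from which it was copied, and mark the couple which produced this component. The marked couples, with their matings and links, form a *genealogy*.

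A genealogy with $e$ links has at most $e+1$ couples. It is determined by the position of the first couple and by the lists of the matings and of the targets of the links, read in a fixed order of exploration. There are thus at most $(m|E|^4)^{e+1}$ genealogies with $e$ links.

By conditioning step after step, a given genealogy occurs together with $\{\theta\ge n\}$ with probability at most $C^{e+1}m^{-e}l^{-W}$, where $W$ is the total weight of its matings. These matings form a pedigree leaving $\{i\}$, so $W\ge H(0)$. Each link contributes at least $c\delta$ to $W$. For $l_0$ large, we obtain

$$P(\theta=n,\ \text{(b) holds})\le m\sum_{e\ge0}C^{e+1}\,l^{-\max(H(0),\,ec\delta)}\le Cm\,l^{-H(0)} .$$

Thus $P(\tau\le N)\le CNm\,l^{-H(0)}$, and we conclude as for Theorem 5.1. □

PROOF OF THEOREM 6.1. Let $A$ be a base and $\lambda=\widehat f(A)$. We claim that

$$H(A,\mu)=\min\sum_{s=0}^{r-1}\big(a+d_\lambda(e_s)-\mu\big)^+, \tag{10}$$

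the minimum being over the mutation paths from $e_0\in A$ to a viable $e_r\notin A$ whose intermediate points are not viable.

One inequality follows from (2). Conversely, a child which differs from both parents is a mutant of a parent $e$, and its mating then has weight at least $a+d_\lambda(e)$. Tracing the final child of a pedigree back to $A$, we get a mutation path whose steps lie in distinct generations. It contains a subpath of the required form, and (10) follows.

Let $\mu>cD$. Choose $i\in A$ of fitness $\lambda$ and $o\in f^*\setminus A$. Some path from $i$ to $\{o\}\cup\{f>\lambda\}$ has all its deficits at most $cD$. It ends outside $A$, and its first step out of $A$ reaches a viable genotype. Thus $H(\mu)\le(a+cD-\mu)^+$. By (3), $B\le a+cD$. Since $B\ge a$, this settles the case $D=0$.

Suppose $D>0$. Let $(i,o)$ realize $D$ and put $\lambda=f(i)$. Let $A'$ be the set of the points reached from $i$ by mutation paths whose deficits are all less than $cD$. It does not meet $\{o\}\cup\{f>\lambda\}$. Let $A''$ consist of the points of $A'$ and their mutants. The points of $A''\setminus A'$ have deficit at least $cD$, and every mutation leaving $A''$ starts from one of them. Taking $S=A''$ in Definition 4.4 gives $B\ge a+cD$. With (3), the first assertion follows.

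Let $\mu\le cD$. The core $A$ of $A''$ is a base included in $A'$. Any path in (10) must leave $A'$, and at a later step leave $A''$. These two steps cost at least $(a-\mu)^+$ and $B-\mu$, which is the announced inequality.

Finally, near $0$ the function $H$ coincides with the cost of one path from one base, and $\sigma$ is the number of steps of this path. A single step would give $H(0)=a<B$, contrary to (3). Hence $\sigma\ge2$. □

PROOF OF FORMULA (4). In a base which does not contain $0000$, a best word has a fitter mutant, so that $H(A,\mu)\le(2-\mu)^+$. The other bases have level $\lambda=1000$. Let $|i|$ be the number of ones of $i$. The deficits for $|i|=0,1,2,3$ are $0,1,2,10$. Crossover conserves the number of ones at each locus. Hence a mating $g=(i,j;u,v)$ whose parents differ from $1111$ satisfies

$$w_\lambda(g)\ge|i|+|j|+2\nu(g)\ge|u|+|v|+\nu(g). \tag{11}$$

*Case* $\mu\le1$. The base is $\{0000\}$ and the pedigree must produce $1111$. Create $1000$ and $0010$ in two matings of weight $2$. Then perform $(1000,0010;1111,0000)$, which has weight $6$. The cost is $10-3\mu$.

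Conversely, in a given pedigree, keep one mating of the last generation which produces $1111$. For each parent other than $0000$ of a kept mating, keep one mating of the preceding generation which produces it. The number of kept matings exceeds the number of these parents, counted with multiplicity, by at most one. Each of the four loci must mutate in some kept mating. The cost is therefore at least

$$8-\mu+\sum_e\big(d_\lambda(e)-\mu\big),$$

where $e$ runs over these parents. The terms of the sum are nonnegative. The parents of the last mating carry at least two ones, so they contribute at least $2-2\mu$.

*Case* $1<\mu\le2$. A base which contains $0000$ and misses a word with a single one has $H(A,\mu)\le2-\mu$. There remains $A=\{i:|i|\le1\}$. Perform $(1000,0100;1100,0000)$ and $(0010,0001;0011,0000)$, and then $(1100,0011;1111,0000)$. The weights are $2,2,4$, and the cost is $8-3\mu$.

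Conversely, let $g$ be a mating of the last generation which produces $1111$. If $w_\lambda(g)\ge6$, the cost is at least $6-\mu\ge8-3\mu$. Otherwise no parent of $g$ has three ones, and $\nu(g)\le1$ by (11).

If $\nu(g)=1$, then $w_\lambda(g)\ge5$ and one parent has two ones. It was born in a mating of weight at least $2$, so the cost is at least $7-2\mu\ge 8-3\mu$.

If $\nu(g)=0$, the parents are distinct words with two ones. By (11), they were born in two matings of weight at least $2$, or in one of weight at least $4$. The cost is at least $(4-\mu)+(4-2\mu)$.

*Case* $\mu\ge2$. Taking $S=E\setminus\{1111\}$ and using (11), we get $B\ge4$. Since $H(2)=2$, the two inequalities (3) give $H(\mu)=(4-\mu)^+$. □
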